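# Auto-Covariances of Demmler-Reinsch Coefficients for Splines of Growing Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Demmler-Reinsch basis of a fixed order $q$ approximately diagonalises the covariance matrix of $n$ observations from a stationary process. We ask how large $q$ may be, and what replaces the diagonal matrix beyond that point. Diagonalisation holds precisely when $q=o(n)$. If $q/n\to\tau\in(0,1)$, the coefficients of the noise form a locally stationary sequence, whose spectral density is that of the noise composed with an explicit elliptic change of frequency. Their limiting variances identify the noise spectrum above the frequency $2\arcsin\tau$ and nowhere below it. The proof also gives the eigenvalues of the spline penalty in this regime, with relative error tending to zero.

## 1 Introduction

Suppose that a trend is recorded at equidistant times with stationary errors,
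$$Y_i=f(t_i)+\sigma\epsilon_i,\qquad t_i=\frac{i-1}{n-1},\quad i=1,\dots,n .$$
The errors have a continuous spectral density $\rho$, so that their correlation matrix $R$ has entries $\pi^{-1}\int_0^\pi\rho(\theta)\cos\{(k-l)\theta\}\,d\theta$. Put $\rho_j=\rho(\pi t_j)$.

For $1\le q<n$, the Demmler-Reinsch basis (1) consists of the natural splines $\phi_1,\dots,\phi_n$ of degree $2q-1$ with knots $t_i$ that satisfy
$$\sum_k\phi_i(t_k)\phi_j(t_k)=\delta_{ij},\qquad \int_0^1\phi_i^{(q)}\phi_j^{(q)}=\eta_{q,j}\delta_{ij},$$
with $0=\eta_{q,1}=\dots=\eta_{q,q}<\eta_{q,q+1}<\dots<\eta_{q,n}$. We identify $\phi_j$ with its vector of values at the knots. The penalised coefficients $B_j=\phi_j^TY$, $j>q$, have covariance matrix $\sigma^2\Sigma$, where
$$\Sigma_{ij}=\phi_i^TR\,\phi_j,\qquad i,j=q+1,\dots,n .$$

Krivobokova, Serra, Rosales and Klockmann (2) base a joint estimator of $f$ and $\rho$ on their Lemma 1, which states that $\Sigma_{ij}=\rho_j\delta_{ij}+O(n^{-1})$ for smooth $\rho$. This turns the marginal likelihood into a sum over $j$ and makes $B_j^2$ a substitute for the periodogram at frequency $\pi t_j$. Their algorithm then chooses $q$ from the data, although the lemma concerns each fixed $q$. It is natural to ask for which orders the approximation remains valid, and what $\Sigma$ looks like when it fails.

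The results known to us do not address this. For the discrete cosine transform, a diagonalisation lemma is given in (3). For periodic splines the basis is trigonometric whatever the order (4), so any dependence on $q$ comes from the boundary. Parity and oscillation of the cubic eigenbasis are studied in (5). Individual eigenvalues of Toeplitz matrices are well understood for fixed symbols (6), whereas the symbol of the penalty varies exponentially with $q$. Large orders have been considered for the continuous problem, which corresponds to letting $n\to\infty$ first. Böttcher and Widom (7) found the asymptotics of its smallest positive eigenvalue, and Bressan, Floater and Sande (8) bounded all its eigenvalues. Neither work concerns covariances in the eigenbasis.

In this paper we find the limit of the rows of $\Sigma$ when $q$ is proportional to $n$, and deduce that $q=o(n)$ is the exact range of the diagonal approximation. The proof combines several classical ideas. Eigenvectors of Toeplitz problems with monotone symbols are related to orthogonal polynomials, cf. (9). Zeros of polynomials with varying weights are governed by an equilibrium measure (10; 11), which here has two bands, as in (12). A differential equation is obtained from the function of the second kind, cf. (13). Elliptic integrals of a similar form occur for discrete prolate sequences (14).

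The results are stated in Section 2, an example is worked out in Section 3, and Section 4 concludes. All proofs are in the Appendix.

## 2 Construction of the Limit

### 2.1 A Change of Frequency

For $0<a<b<\pi$ define
$$|\Delta(\theta)|=|(\cos\theta-\cos a)(\cos\theta-\cos b)|^{1/2},\qquad H(\theta)=\frac1\pi\int_0^a\frac{\sin s}{s|\Delta(s)|}\,\frac{ds}{\cos s-\cos\theta},$$
and let $\tau$, $t$ and $\omega$ be given by
$$\frac1\tau=\frac2\pi\int_0^a\frac{\sin s}{s|\Delta(s)|}\,ds,\qquad t=1-\frac{2\tau}\pi\int_b^\pi|\Delta|H,\qquad \omega=a\exp\int_a^b|\Delta|H. \tag{2.1}$$
We also need the complete elliptic integrals $A=\int_b^\pi|\Delta|^{-1}$ and $A_*=\int_a^b|\Delta|^{-1}$.

**Lemma 1.** *The map $(a,b)\mapsto(\tau,t)$ is a diffeomorphism onto $\{0<\tau<t<1\}$. For fixed $\tau$, $b$ increases from $2\arcsin\tau$ to $\pi$ as $t$ runs through $(\tau,1)$, and $a\to0$ as $t\downarrow\tau$. Moreover, $a<\omega<b$ and $\partial_t\log\omega=\pi A_*/(2\tau A)$.*

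From now on all these quantities are regarded as functions of $(\tau,t)$. Let $\nu_{\tau,t}$ be the probability measure on $[b,\pi]$ with density $1/(A|\Delta|)$. Denote its distribution function by $U$ and its quantile function by $\Theta$, and put
$$\gamma_m(\tau,t)=\int_0^1\rho\{\Theta(u)\}\cos(m\pi u)\,du,\qquad m\in\mathbb Z .$$
We set $\gamma_m=0$ if $m$ is not an integer.

### 2.2 Orders Proportional to the Sample Size

The signs of the basis vectors are fixed in A.1.

**Theorem 1.** *Let $q/n\to\tau$ and $j/n\to t$, where $0<\tau<t<1$.*

*(i) For every continuous $\rho$,*
$$\sum_{i=q+1}^n\big\{\Sigma_{ij}-\gamma_{(i-j)/2}(\tau,t)\big\}^2\to0 .$$

*(ii) The eigenvalues satisfy*
$$\eta_{q,j}=(n-1)^{2q-1}\,\omega\Big(\frac qn,\frac{j-1/2}{n}\Big)^{2q}\{1+o(1)\}.$$
*In particular, $\eta_{q,j+1}/\eta_{q,j}\to\exp(\pi A_*/A)$.*

Near the index $nt$, the even and the odd coefficients therefore behave as two uncorrelated stationary sequences. Each has spectral density $\rho\{\Theta(|\theta|/\pi)\}$. A basis vector no longer selects a single frequency: it spreads over all of $[b,\pi]$ according to $\nu_{\tau,t}$.

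### 2.3 The Range of the Diagonal Approximation

Smaller orders are covered by a bound that holds for all $q$ and $n$.

**Theorem 2.** *If $|\rho(\theta)-\rho(\theta')|\le L|\sin(\theta/2)-\sin(\theta'/2)|$ on $[0,\pi]$, then*
$$\|R\phi_j-\rho_j\phi_j\|^2\le18L^2q/n,\qquad 1\le q<j\le n.$$
*If $\rho$ is only continuous and $q=o(n)$, the left side tends to zero uniformly in $j>q$.*

Every twice continuously differentiable spectral density satisfies the Lipschitz condition.

**Corollary 1.** *Suppose that $\rho$ is not constant on any interval $[\theta,\pi]$ with $\theta<\pi$, and that $\limsup q/n<1$. The following are equivalent:*

- *(a) $q=o(n)$;*
- *(b) $\max_{i,j}|\Sigma_{ij}-\rho_j\delta_{ij}|\to0$;*
- *(c) $\max_{i\ne j}|\Sigma_{ij}|\to0$;*
- *(d) $n^{-1}\sum_{i\ne j}\Sigma_{ij}^2\to0$.*

The assumption on $\rho$ holds for every ARMA process other than white noise. By (c) and (d), no other choice of diagonal entries extends the range.

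### 2.4 Consequences for Estimation

**Corollary 2.** *Let $q/n\to\tau\in(0,1)$.*

*(i) If $j/n\to t\in(\tau,1)$, then $\operatorname{var}(B_j)\to\sigma^2\int\rho\,d\nu_{\tau,t}$. Two continuous spectral densities give the same limits for all $t$ if and only if they agree on $[2\arcsin\tau,\pi]$.*

*(ii) For Gaussian noise with $\rho>0$, the Kullback-Leibler divergence of the law of $(B_j)_{j>q}$ from the nearest product law equals*
$$\frac n2\int_\tau^1\Big\{\log\int\rho\,d\nu_{\tau,t}-\int\log\rho\,d\nu_{\tau,t}\Big\}dt+o(n).$$

Thus, even for $f=0$, smoothing the $B_j^2$ targets an Abel-type transform of $\rho$ rather than $\rho$ itself. The long-run variance $\sigma^2\rho(0)$ does not enter this transform. The cut-off $2\arcsin\tau$ is the one familiar from incomplete polynomials (11, Section VI.1).

## 3 An Example

The limit becomes elementary as $t\downarrow\tau$. Then $a\to0$, $\sin(b/2)\to\tau$, and the substitution $v=\cot(\theta/2)$ gives
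$$\cot\frac{\Theta(u)}2=\frac{\sqrt{1-\tau^2}}{\tau}\cos\frac{\pi u}2 .$$
Take MA(1) noise, $\rho(\theta)=1+2r_1\cos\theta$. Since $\cos\Theta=1-2/\{1+\cot^2(\Theta/2)\}$, the Fourier series of the Poisson kernel yields
$$\gamma_m(\tau,\tau+)=(1+2r_1)\delta_{m0}-4r_1\tau\Big(-\frac{1-\tau}{1+\tau}\Big)^{|m|}.$$
For $r_1=0.4$ and $\tau=0.2$, the limiting variance is $1.48$, while $\rho(\pi\tau)\approx1.65$. Coefficients two places apart have correlation about $0.14$.

In general, $\sum_{m\ne0}\gamma_m^2=8r_1^2\tau(1-\tau)^2$ in this example. The order $q/n$ in Theorem 2 therefore cannot be improved uniformly in $q$.

## 4 Conclusions

The Demmler-Reinsch basis diagonalises stationary covariances for all orders $q=o(n)$, which includes the small orders used in practice. For orders proportional to $n$ the correlation persists, and Theorem 1 describes it for each basis vector whose index stays away from both ends of the range.

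We have not obtained a rate in Theorem 1, nor uniformity as $t$ approaches $\tau$ or $1$. Convergence rates for the iterative estimator of (2) are a separate question, not treated here.

## A Auxiliary Results

### A.1 Reduction to Orthogonal Polynomials

Move the knots to $1,\dots,n$, so that the eigenvalues become $\kappa_j=(n-1)^{1-2q}\eta_{q,j}$. The penalty matrix is $K=D^TG^{-1}D$. Here $D$ is the $(n-q)\times n$ matrix of $q$th differences, and $G$ is the Gram matrix of the cardinal B-splines of degree $q-1$. The matrix $G$ is Toeplitz with symbol $\{2\sin(\theta/2)\}^{2q}w(\theta)$, where
$$w(\theta)=\sum_{k\in\mathbb Z}(\theta+2\pi k)^{-2q}=-\frac1{2(2q-1)!}\frac{d^{2q-1}}{d\theta^{2q-1}}\cot\frac\theta2 .$$
The second expression is $\sin^{-2}(\theta/2)$ times a polynomial in $\cot(\theta/2)$ with non-negative coefficients. Hence $(1-\cos\theta)w$ is non-increasing on $(0,\pi]$.

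The series shows that $\sin\theta\,|w'|\le2qw$ on $(0,\pi]$. It also shows that $\theta^{2q}w$ is bounded, uniformly in $q$, on compact subsets of $|\operatorname{Re}\theta|\le\pi$. On compact subsets of $|\operatorname{Re}\theta|<\pi$ it tends to $1$ exponentially fast in $q$.

Since $K$ commutes with reversal of the coordinates, each $\phi_j$ with $j>q$ is symmetric or antisymmetric. Represent a symmetric vector $v$ by $v(\theta)=\sum_kv_k\cos[\{k-(n+1)/2\}\theta]$, and an antisymmetric one by the corresponding sine sum. Then $v^TR\tilde v=\pi^{-1}\int_0^\pi\rho v\tilde v$ for vectors of the same type, and $v^TR\tilde v=0$ otherwise.

The range of $D^T$ corresponds to functions vanishing to order $q$ at $0$. It splits by type into two classes,
$$\mathcal V_l=\{\chi(\theta)c(\cos\theta):\deg c\le d\},\qquad\chi=\sin^{q+l}(\theta/2)\cos^{l'}(\theta/2),\qquad l=0,1,$$
where $d$ and $l'\in\{0,1\}$ are determined by $2d+l'=n-q-1-l$.

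An eigenvector with eigenvalue $\kappa>0$ has the form $D^Tz$ with $(DD^T-\kappa G)z=0$. For its representative $y\in\mathcal V_l$ this reads
$$\int_0^\pi yv\,(1-\kappa w)\,d\theta=0,\qquad v\in\mathcal V_l. \tag{A.1}$$
Taking $v=y$ shows that $\kappa w(\pi)<1$. For any $\kappa>0$ with this property, let $\theta_0\in(0,\pi)$ solve $\kappa w(\theta_0)=1$. Let $p$ be the orthogonal polynomial of degree $d+1$ in $x=\cos\theta$ for the positive measure
$$dm=\chi^2\,\frac{1-\kappa w}{\cos\theta_0-\cos\theta}\,d\theta .$$

**Lemma 2.** *The number of eigenvalues of class $l$ below $\kappa$ equals the number of zeros of $p$ in $(\cos\theta_0,1)$. Further, $\kappa$ is an eigenvalue of class $l$ if and only if $p(\cos\theta_0)=0$, and then $y$ is proportional to $\chi\,p(x)/(x-\cos\theta_0)$.*

*Proof.* Gauss quadrature at the zeros $x_k$ of $p$ has positive weights $m_k$ and is exact up to degree $2d+1$. Thus, for $\deg c\le d$,
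$$\int\chi^2c^2(1-\kappa w)\,d\theta=\sum_km_k(\cos\theta_0-x_k)c(x_k)^2 .$$
The values $c(x_k)$ are coordinates on $\mathcal V_l$. Compare the negative indices and the kernels of both sides. ∎

We normalise eigenvectors by $\pi^{-1}\int_0^\pi y^2=1$ and $y(\theta_0)>0$. By (A.1), also $\pi^{-1}\int_0^\pi\kappa wy^2=1$.

If an eigenvalue has exactly $N$ predecessors in its class, give it the *label* $J=q+1+l+2N$. The labels run through $q+1,\dots,n$. By Lemma 2, $y$ has $n-1$ zeros per period, counted with multiplicity. They are real, they are simple except at multiples of $2\pi$, and exactly $J-1$ of them lie in $(-\theta_0,\theta_0)$.

### A.2 Proof of Theorem 2

The function $\sin\theta\,y'-\frac{n-1}2\cos\theta\,y$ belongs to $\mathcal V_l$. Indeed, it is $\chi$ times a polynomial in $\cos\theta$ whose terms of degree $d+1$ cancel. Insert it in (A.1) and integrate by parts. Using (A.1) once more with $v=y$, we obtain
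$$\frac1\pi\int_0^\pi(\cos\theta_0-\cos\theta)(1-\kappa w)y^2=\frac1{n\pi}\int_0^\pi\sin\theta\,\kappa|w'|y^2\le\frac{2q}n .$$
Since $(1-\cos\theta)w$ is non-increasing,
$$(\cos\theta_0-\cos\theta)(1-\kappa w)\ge\frac{(\cos\theta_0-\cos\theta)^2}{1-\cos\theta}\ge2\Big(\sin\frac\theta2-\sin\frac{\theta_0}2\Big)^2 .$$
Therefore
$$\frac1\pi\int_0^\pi\Big(\sin\frac\theta2-\sin\frac{\theta_0}2\Big)^2y^2\le\frac qn. \tag{A.2}$$

To locate $\theta_0$, let $D_c$ and $G_c$ be the $n\times n$ circulants with the symbols of $D$ and $G$. The first $n-q$ rows of $D_c$ form $D$, and the leading block of $G_c$ of size $n-q$ is $G$. By the block inversion formula, $D_c^TG_c^{-1}D_c-K$ is positive semi-definite of rank at most $q$.

The $k$th eigenvalue of the circulant $D_c^TG_c^{-1}D_c$ is $1/w(2\pi\lfloor k/2\rfloor/n)$. For $\kappa=\kappa_j$, interlacing gives $\pi(j-q-1)/n\le\theta_0\le\pi j/n$. Hence
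$$|\sin(\theta_0/2)-\sin(\pi t_j/2)|\le\pi(q+1)/(2n)\le\pi\sqrt{q/n}.$$
So (A.2) holds with $\pi t_j$ in place of $\theta_0$ and with the bound $(1+\pi)^2q/n\le18q/n$. Both claims now follow from Bessel's inequality, $\|R\phi_j-\rho_j\phi_j\|^2\le\pi^{-1}\int_0^\pi(\rho-\rho_j)^2y^2$. ∎

### A.3 Proof of Lemma 1

Call $I=[-a,a]$ and $O=[b,2\pi-b]$ the *bands*, and $(a,b)$ the *gap*. Let $\Omega$ be the complement of the bands in $\mathbb C/2\pi\mathbb Z$. On $\Omega$, let
$$\Delta=\{(\cos a-\cos\theta)(\cos\theta-\cos b)\}^{1/2},$$
with the branch that is positive in the gap. This function is odd. Its boundary values from above are $\mathrm i|\Delta|$ on $I$ and $-\mathrm i|\Delta|$ on $O$, and $\Delta\sim\mathrm i\cos\theta$ at $+\mathrm i\infty$. Cauchy's theorem gives $\int_0^a|\Delta|^{-1}=A$.

Put $\Gamma=\Delta H$. Then $\Gamma\to\mp\mathrm i/(2\tau)$ at $\pm\mathrm i\infty$, and $H$ is analytic and positive on $(a,2\pi-a)$.

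To describe $\Gamma$ near $I$, write $\sin s\,ds/\{s|\Delta(s)|\}=\Psi(s)\,d\varsigma(s)$, where
$$\Psi(s)=\frac{2\sin(s/2)}{s\sqrt{\cos s-\cos b}},\qquad d\varsigma=\frac{\cos(s/2)\,ds}{\sqrt{\cos s-\cos a}} .$$
Since $2/\Psi^2=\sin^2(b/2)s^2\cot^2(s/2)-\cos^2(b/2)s^2$, we have $\Psi'>0$ on $(0,b)$. The substitution $\sin(s/2)=\sin(a/2)\sin\varphi$ turns $d\varsigma$ into $\sqrt2\,d\varphi$ on $[0,\pi/2]$. It gives
$$\int_0^a\frac{d\varsigma(s)}{\cos s-\cos\theta}=\frac{\pi}{2\sin(\theta/2)\sqrt{\cos a-\cos\theta}} .$$
Consequently, near $(-b,b)$,
$$\Gamma=\frac1\theta-\Delta M,\qquad M(\theta)=\frac1\pi\int_0^a\frac{\Psi(\theta)-\Psi(s)}{\cos s-\cos\theta}\,d\varsigma(s), \tag{A.3}$$
and $M$ is analytic and positive on $(-b,b)$. Thus $0<\Gamma<1/\theta$ in the gap, which implies $a<\omega<b$. Integration around the bands, with contours oriented counterclockwise, yields
$$t=\frac\tau{2\pi\mathrm i}\oint_I\Gamma=\tau+\frac{2\tau}\pi\int_0^a|\Delta|M. \tag{A.4}$$

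The same substitution shows that $1/\tau$ is the mean of $\sqrt2\,\Psi$ over $\varphi$. Its derivative in $a$ is therefore positive, and it increases from $1/\sin(b/2)$ to $\infty$ as $a$ runs through $(0,b)$. So each level set of $\tau\in(0,1)$ is a smooth graph $a=a(b)$ over $2\arcsin\tau<b<\pi$.

At the lower end $a\to0$, and $t\to\tau$ by (A.4). On $O$ we have $|\Delta(\theta)|\le\cos s-\cos\theta$ for $0\le s\le a$, so $\tau|\Delta|H\le1/2$. This gives $t\ge b/\pi$, and $t\to1$ at the upper end.

Let a dot denote $d/db$ along a level set. By $\Gamma=\Delta H$ and (A.3), $\Delta\dot\Gamma$ is analytic across both bands. It is also bounded at infinity, so it is a constant. Evaluation at $\theta=b$ shows that the constant is $k_0=\frac12(\cos a-\cos b)\sin b\,H(b)>0$.

Now (A.4) gives $\dot t=2\tau k_0A/\pi>0$. Since $\Gamma(a)=1/a$ and $\Gamma(b)=0$, (2.1) gives $\dot\omega/\omega=k_0A_*$. This proves the lemma. ∎

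We record for later use that
$$\partial_t(\tau\Gamma)=\pi/(2A\Delta). \tag{A.5}$$

### A.4 Zeros and Size of the Eigenvectors

In A.4–A.7 we assume $q/n\to\tau$, and $y$ has label $J$ with $J/n\to t\in(\tau,1)$. By passing to subsequences we may keep $l$ and $l'$ fixed.

We use the following standard result on varying weights; see (10) and (11, Sections III.2, III.4 and III.6).

**Proposition.** *Let $\varpi$ be positive and continuous on $[-1,1]$. Let $\mu$ be a non-zero finite measure on $[-1,1]$ with continuous potential $V(z)=\int\log|z-x|\,d\mu(x)$. Suppose that $V+\log\varpi\le c_0$ on $[-1,1]$, with equality on the support of $\mu$. Let $m_n$ have density $\varpi_n^{2n}$ with respect to a fixed Jacobi measure, where $\varpi_n\to\varpi$ uniformly, and let $d/n$ tend to the mass of $\mu$. Then:*

*(i) the zero counting measures of the orthogonal polynomials of degree $d+1$ for $m_n$, divided by $n$, converge weakly to $\mu$;*

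*(ii) $|c(z)|\le\|c\|_{L^2(m_n)}\exp[n\{V(z)-c_0\}+o(n)]$, uniformly over polynomials of degree at most $d$ and over $z$ in compact sets.*

Define $\mu$, in the variable $\theta$, by the density $\tau|\Delta|M/\pi$ on $[0,a]$ and $\tau|\Delta|H/\pi$ on $[b,\pi]$. These bands have masses $(t-\tau)/2$ and $(1-t)/2$. Comparison of jumps, poles and parity gives
$$\tau\Gamma(\theta)=\frac\tau2\cot\frac\theta2+\int\frac{\sin\theta\,d\mu(s)}{\cos s-\cos\theta}.$$
Hence, for a suitable $c_0$,
$$\Lambda(\theta):=\operatorname{Re}\int_b^\theta\tau\Gamma=\tau\log|\sin(\theta/2)|+V(\cos\theta)-c_0 .$$
By A.3, $\Lambda=0$ on $O$ and $\Lambda=\tau\log|\theta/\omega|$ on $I$, while $\Lambda<\tau\log\min(1,\theta/\omega)$ in the gap. So the Proposition applies with $\varpi=\{\sin(\theta/2)\max(1,\omega/\theta)\}^\tau$.

Suppose that $\kappa^{1/(2q)}\to\omega$. Then $\chi^2(1+\kappa w)\,d\theta$ is an admissible choice of $m_n$. So is $dm$, because $\theta_0\to\omega$ and
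$$\frac{1-\kappa w}{(1+\kappa w)(\cos\theta_0-\cos\theta)}\asymp\min\{q,|\theta-\theta_0|^{-1}\}.$$
By (i) and Lemma 2, each class has $n(t-\tau)/2+o(n)$ eigenvalues below such a $\kappa$. This holds for every $t$, and $\omega$ is continuous and strictly increasing in $t$. Therefore the eigenvalue $\kappa$ with label $J$ does satisfy $\kappa^{1/(2q)}\to\omega(\tau,t)$.

Now (i) gives
$$y'/(ny)\to\tau\Gamma\quad\text{locally uniformly off the real axis.} \tag{A.6}$$
Part (ii), applied with $\chi^2(1+\kappa w)\,d\theta$, gives $|y|\le e^{n\Lambda+o(n)}$ locally uniformly away from $2\pi\mathbb Z$. Hence
$$|y|^2(1+\kappa|w|)\text{ is exponentially small near compact subsets of the gap,} \tag{A.7}$$
where the neighbourhoods are complex.

### A.5 The Spectral Window

We use repeatedly that analytic functions with a common bound $C|\operatorname{Im}\theta|^{-2}$ are locally bounded. To see this, multiply by $(\theta-x_1)^2(\theta-x_2)^2$ and apply the maximum principle on the disc with diameter $[x_1,x_2]$. By Vitali's theorem, convergence of such functions off the real axis extends across it.

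For non-real $\theta$ put
$$F(\theta)=\frac1\pi\int_0^\pi\frac{\sin\theta}{\cos s-\cos\theta}\,y^2(s)\{1-\kappa w(s)\}\,ds .$$
This function is odd and periodic, and locally $O(|\operatorname{Im}\theta|^{-1})$. Since $y^2(1-\kappa w)$ is entire, the restrictions of $F$ to the upper and lower half-planes extend to entire functions $F_\pm$, with
$$F_+-F_-=-2\mathrm i\,y^2(1-\kappa w).$$
If $y(\theta_1)=0$ with $\theta_1\in(0,\pi)$, then $F_\pm(\theta_1)=0$. This is (A.1) with $v(s)=y(s)/(\cos s-\cos\theta_1)$.

Along a subsequence, the probability measures $y^2d\theta/\pi$ and $\kappa wy^2d\theta/\pi$ on $[0,\pi]$ have weak limits $\nu$ and $\tilde\nu$. Below $\omega$ the function $\kappa w$ is exponentially large, and above $\omega$ it is exponentially small. Together with (A.7), this shows that $\nu$ lives on $[b,\pi]$ and $\tilde\nu$ on $[0,a]$. The limit $F_\infty$ of $F$ is thus analytic on $\Omega$. It is $O(e^{-|\operatorname{Im}\theta|})$ at infinity, because $\nu-\tilde\nu$ has mass zero.

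Let $\mathcal N$ be a thin symmetric neighbourhood of one band, to be shrunk when necessary. On it define
$$u=y(1-\kappa w)^{1/2},\quad g=\tau\Delta H\quad\text{near }O;\qquad u=y(\kappa w-1)^{1/2},\quad g=-\tau\Delta M\quad\text{near }I.$$
Up to exponentially small relative errors, $u$ equals $y$ near $O$ and $\sqrt\kappa\,\theta^{-q}y$ near $I$. So $u$ is analytic with simple real zeros, and $u'/(nu)\to g$ off the real axis by (A.6). The function $g/\Delta$ is analytic and has no zeros in $\mathcal N$.

The functions $F_\pm$ vanish at all zeros of $u$. At the midpoint of the band this holds because $F_++F_-$ is odd about that point and $F_+-F_-$ is a multiple of $u^2$. Hence $\tilde u=F_+/u$ is analytic in $\mathcal N$. So is the Wronskian
$$W=u'\tilde u-u\tilde u'=2(u'/u)F_\pm-F_\pm' ,$$
in which both signs give the same value.

As $W/n=O(|\operatorname{Im}\theta|^{-2})$, the limit $2gF_\infty$ of $W/n$ extends analytically to $\mathcal N$. Thus $\Delta F_\infty$ is entire and bounded, and equals a constant $-C$. By Stieltjes inversion, $\nu$ and $\tilde\nu$ have density $C/(\pi|\Delta|)$ on their respective bands. This forces $C=\pi/A$. All subsequences have the same limit, so
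$$F\to-C/\Delta,\qquad y^2d\theta/\pi\to\nu_{\tau,t},\qquad W/n\to-2Cg/\Delta. \tag{A.8}$$

By (A.7), $F_+\to-C/\Delta$ also near compact subsets of the gap. The limit has no zeros, so eventually $y$ has no zeros there. It follows that (A.6) holds locally uniformly on all of $\Omega$.

### A.6 Second-Order Asymptotics

By (A.8), $W$ has no zeros in $\mathcal N$ for large $n$. Put $\psi=uW^{-1/2}$. The identity $Wu''-W'u'=u(u'\tilde u''-u''\tilde u')$ shows that
$$P=\psi''/(n^2\psi)$$
is analytic in $\mathcal N$. It is real on the real axis, even about the midpoint of the band, and $O(|\operatorname{Im}\theta|^{-2})$. Hence $P\to g^2$ on $\mathcal N$.

By Hurwitz's theorem, the only zeros of $P$ are simple real zeros at $\pm\hat a$ near $I$, and at $\hat b$ and $2\pi-\hat b$ near $O$. Here $\hat a\to a$ and $\hat b\to b$. Let $\hat\Delta$ and $\hat\Gamma$ belong to $(\hat a,\hat b)$. Choose the branch of $\sqrt P$ that tends to $g$. Then $\sqrt P/\hat\Delta$ is analytic in $\mathcal N$.

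The function $r=\psi'/(n\psi)$ satisfies $r^2+r'/n=P$. On compact subsets of $\mathcal N$ off the band we have $r\to g$, and so $r=\sqrt P-g'/(2ng)+o(n^{-1})$. Also $W'/W\to g'/g-\Delta'/\Delta$ by (A.8). Therefore
$$\frac{u'}{nu}=\sqrt P-\frac{\hat\Delta'}{2n\hat\Delta}+o(n^{-1}).$$

Put $\hat\tau=q/n$ and
$$E=\frac{y'}{ny}+\frac{\hat\Delta'}{2n\hat\Delta},\qquad Z=\frac{E-\hat\tau\hat\Gamma}{\hat\Delta}.$$
Fix a contour around each band. On these contours, $E=\sqrt P+o(n^{-1})$ near $O$ and $E=\hat\tau/\theta+\sqrt P+o(n^{-1})$ near $I$. By $\Gamma=\Delta H$ and (A.3), on each contour $Z$ is within $o(n^{-1})$ of a function analytic inside it.

Outside the contours, $Z$ is analytic and periodic, and it vanishes at $\pm\mathrm i\infty$. Cauchy's formula
$$Z(\theta)=\frac1{4\pi\mathrm i}\oint Z(s)\cot\frac{\theta-s}2\,ds$$
therefore gives $Z=o(n^{-1})$ away from the contours, which may be taken as close to the bands as we wish. The maximum principle, applied to $\hat\Delta Z$ outside, gives
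$$E=\hat\tau\hat\Gamma+o(n^{-1}) \tag{A.9}$$
uniformly away from the bands, up to infinity. Applied to the analytic parts of $Z$ inside, it gives
$$\sqrt P=\hat\tau\hat\Gamma+o(n^{-1})\ \text{ near }O,\qquad\sqrt P=\hat\tau(\hat\Gamma-1/\theta)+o(n^{-1})\ \text{ near }I, \tag{A.10}$$
uniformly up to the bands.

At $+\mathrm i\infty$ we have $y'/y\to-\mathrm i(n-1)/2$ and $\hat\Delta'/\hat\Delta\to-\mathrm i$, so $E\to-\mathrm i/2$. The contour around $I$ eventually encloses exactly $J-1$ zeros of $y$, so $(2\pi\mathrm i)^{-1}\oint_IE=(J-\frac12)/n=:\hat t$. Comparison with (A.9) and (A.4) shows that
$$\tau(\hat a,\hat b)=\hat\tau+o(n^{-1}),\qquad t(\hat a,\hat b)=\hat t+o(n^{-1}).$$
By Lemma 1, $(\hat a,\hat b)$ is within $o(n^{-1})$ of the pair that corresponds exactly to $(\hat\tau,\hat t)$. From now on $\hat\Delta$, $\hat\Gamma$, $\hat\Lambda$ and $\hat\omega$ refer to that pair. Then (A.9) remains valid, and so does (A.10) near the midpoints of the bands.

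### A.7 Proof of Theorem 1

Take a small disc around the midpoint $\theta_1\in\{0,\pi\}$ of a band. Continue $\sqrt P$ into it from above, and put $S=\int_{\theta_1}^\theta\sqrt P$. Then $S$ is purely imaginary on the real axis, and $\operatorname{Re}S>0$ above it.

The Liouville transformation (15, Chapter 6) turns $\psi''=n^2P\psi$ into $d^2\tilde\psi/dS^2=\{n^2+O(1)\}\tilde\psi$, where $\tilde\psi=P^{1/4}\psi$. Variation of constants along rays from $S=0$ gives
$$\tilde\psi=\alpha e^{nS}+\alpha'e^{-nS}+O\big(n^{-1}|\alpha|e^{n|\operatorname{Re}S|}\big).$$
Here $|\alpha'|=|\alpha|$, because $\tilde\psi$ is a constant multiple of a real function on the real axis.

We have $|u|^2=|W/\sqrt P|\,|\tilde\psi|^2$, and $|W/(n\sqrt P)|\to2C/|\Delta|$. On the real diameter, $|\tilde\psi|^2/|\alpha|^2\to2$ weakly, while $u^2\to C/|\Delta|$ weakly by A.5. Hence $n|\alpha|^2\to1/4$. For small fixed $\zeta>0$ we conclude that
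$$|u|^2=\frac C{2|\Delta|}e^{2n\operatorname{Re}S}\{1+o(1)\}\qquad\text{at }\theta_1+\mathrm i\zeta. \tag{A.11}$$

For $\theta_1=\pi$, (A.10) gives $n\operatorname{Re}S=n\hat\Lambda+o(1)$. Integrating (A.9) from the point $\pi+\mathrm i\zeta$, we obtain
$$|y|^2=\frac C{2|\Delta|}e^{2n\hat\Lambda}\{1+o(1)\}\qquad\text{locally uniformly on }\Omega. \tag{A.12}$$
For $\theta_1=0$, (A.10) gives $n\operatorname{Re}S=n\hat\Lambda-q\log(\zeta/\hat\omega)+o(1)$. At that point also $|u|^2=\kappa\zeta^{-2q}|y|^2\{1+o(1)\}$. Comparison of (A.11) with (A.12) yields
$$\kappa=\hat\omega^{2q}\{1+o(1)\}.$$

By Lemma 1, eigenvalues with consecutive labels near $J$ have ratio tending to $\exp(\pi A_*/A)>1$. Within each class the eigenvalues increase with the label. So, for large $n$, the eigenvalue with label $J$ is $\kappa_J$. Taking $J=j$ proves (ii).

For (i), fix $m\in\mathbb Z$, and let $\tilde y$ represent $\phi_{j+2m}$. It lies in the same class as $y$. By (A.12) and (A.5), $|\tilde y/y|\to|h|^m$, where
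$$h(\theta)=\exp\Big(\frac\pi A\int_b^\theta\frac{ds}{\Delta(s)}\Big).$$
Our sign convention makes $\tilde y/y$ eventually positive on compact subsets of the gap. Hence $\tilde y/y\to h^m$. On $[b,\pi]$ the boundary values of $h$ are $e^{\pm\mathrm i\pi U}$.

Apply (A.1) with $v(s)=\{y(\theta)\tilde y(s)-\tilde y(\theta)y(s)\}/(\cos s-\cos\theta)$. For non-real $\theta$ this gives
$$\frac1\pi\int_0^\pi\frac{\sin\theta}{\cos s-\cos\theta}\,y\tilde y(1-\kappa w)\,ds=\frac{\tilde y(\theta)}{y(\theta)}F(\theta)\to-\frac{Ch^m}\Delta .$$
By (ii), the ratio of the two eigenvalues is bounded above and below. The Cauchy-Schwarz inequality therefore shows that the measures $y\tilde y\,ds$ and $\kappa wy\tilde y\,ds$ are bounded, and that their limit points are absolutely continuous with respect to $\nu$ and $\tilde\nu$, respectively. Stieltjes inversion on $[b,\pi]$ now gives
$$y\tilde y\,ds/\pi\to\cos(m\pi U)\,d\nu_{\tau,t}.$$
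Thus $\Sigma_{j+2m,j}\to\gamma_m$. Entries at an odd distance from the diagonal vanish by symmetry, for large $n$ at each fixed distance.

Finally, Bessel's inequality, (A.8) and Parseval's identity give
$$\sum_i\Sigma_{ij}^2\le\frac1\pi\int_0^\pi\rho^2y^2\to\int\rho^2d\nu_{\tau,t}=\sum_{m\in\mathbb Z}\gamma_m^2 .$$
Entrywise convergence together with this norm bound implies convergence in $\ell^2$. ∎

### A.8 Proofs of the Corollaries

*Corollary 1.* Theorem 2 shows that (a) implies (b), (c) and (d). If (a) fails, then $q/n\to\tau\in(0,1)$ along a subsequence. For each $t\in(\tau,1)$ the function $\rho\circ\Theta$ is not constant, so $\gamma_m(\tau,t)\ne0$ for some $m\ne0$. Theorem 1 then contradicts (b) and (c). With Fatou's lemma in $t$, it also contradicts (d). ∎

*Corollary 2.* The limit in (i) is $\sigma^2\gamma_0$. By Lemma 1 it depends only on the restriction of $\rho$ to $[2\arcsin\tau,\pi]$.

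Conversely, let $\delta$ be the difference of two spectral densities with equal limits. Put $\beta=\cos b$ and $\xi(x)=\delta(\arccos x)/\sqrt{1-x^2}$. Then
$$\int_{-1}^\beta\frac{k(\beta,x)\,\xi(x)}{\sqrt{\beta-x}}\,dx=0,\qquad k(\beta,x)=(\cos a-x)^{-1/2},$$
for all $-1<\beta<1-2\tau^2$, where $a$ is the function of $\beta$ found in A.3.

The first equation in (2.1) is smooth in $\beta$ down to $\beta=-1$, and the argument of A.3 gives a solution $a<\pi$ there too. So $k$ is positive and continuously differentiable on $-1\le x\le\beta<1-2\tau^2$. Multiply by $(z-\beta)^{-1/2}$ and integrate over $\beta\in(-1,z)$. This gives $\int_{-1}^z\tilde k(z,x)\xi(x)\,dx=0$, where
$$\tilde k(z,x)=\int_0^1\frac{k\{x+s(z-x),x\}}{\sqrt{s(1-s)}}\,ds .$$
The kernel $\tilde k$ is continuously differentiable and positive on the diagonal. Differentiation in $z$ gives a homogeneous Volterra equation of the second kind for the integrable function $\xi$. Hence $\xi=0$ on $(-1,1-2\tau^2)$.

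For (ii), the nearest product law is the product of the marginals. The divergence from it is $\frac12\sum_j\{\log\Sigma_{jj}-(\log\Sigma)_{jj}\}$. Centre the indices at $j=\lceil nt\rceil$, and extend $\Sigma$ to an operator on $\ell^2(\mathbb Z)$ by $\min\rho$ times the identity.

These operators have spectra in $[\min\rho,\max\rho]$. By Theorem 1 they converge strongly to convolution with $(\gamma_{k/2})_{k\in\mathbb Z}$. The limit has spectral measure $\nu_{\tau,t}\circ\rho^{-1}$ at each coordinate vector. Hence $(\log\Sigma)_{jj}\to\int\log\rho\,d\nu_{\tau,t}$, and bounded convergence in $t$ completes the proof. ∎
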